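\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The gap of decomposability of the GPI]{An elementary proof of the limit law for the gap of decomposability of the general poverty index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank-weighted poverty index, such as that of Sen, Shorrocks or Kakwani, is in general not the weighted mean of its values on the subgroups of a population. Haidara and Lo showed that the difference is asymptotically normal for the whole class covered by the General Poverty Index (GPI). We give a short, self-contained proof. Once each income is paired with the label of its subgroup, the gap is a single sample mean up to a negligible error, and its variance follows from the law of total variance. The error is controlled by Taylor's formula and two second moments. No empirical process theory is used, and two of the original hypotheses are not needed.
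\end{abstract}

\maketitle

\section{Introduction}

\noindent The subject of this paper is the limit law of the gap of decomposability of a poverty index. Let $J_n$ be an index computed from $n$ incomes, drawn from a population made of $K$ subgroups. Let $J_{n_i^*}(i)$ be the same index computed from the $n_i^*$ incomes that fall in the $i$th subgroup. The gap is
\begin{equation}\label{gap}
gd_n=J_n-\frac1n\sum_{i=1}^K n_i^*\,J_{n_i^*}(i).
\end{equation}
A decomposable index is one whose gap is always zero, so that regional figures determine the national one. Indices that weight the poor by rank do not have this property, and for them one wants the law of $gd_n$.

\medskip

\noindent Haidara and Lo \cite[Theorem 1]{HL} showed that this law is asymptotically normal. Their proof starts from the representation theorem of Lo and Sall \cite{LS}. It conditions on the subgroup sizes and obtains a limit in terms of $K$ Brownian bridges, by means of quantile processes and the oscillation modulus of the empirical process. Characteristic functions then combine this limit with that of the multinomial sizes. The same proof is invoked for Takayama's index in \cite{MHSL}, and \cite[Chapter 2]{LMKH} extends the theorem to any statistic assumed to have such a representation.

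\medskip

\noindent Our proof rests on one observation. To first order, $J_{n_i^*}(i)$ is an average over $n_i^*$ observations, and the weight $n_i^*$ in \eqref{gap} cancels its denominator. Hence $n\,gd_n$ is, to first order, a sum of $n$ independent copies of one function of the pair (label, income). The ordinary central limit theorem then covers incomes and subgroup sizes together. We prove the first-order expansion directly, so no result of the papers above is used.

\medskip

\noindent The tools are classical. Linearization by an influence function is due to von Mises \cite{vM} and Hampel \cite{Ham}. It was applied to poverty indices by Barrett and Donald \cite{BD} and Davidson \cite{Dav}. Taylor expansion of rank weights goes back to Chernoff and Savage \cite{CS} (see also Moore \cite{Moo}) and is also the starting point of \cite{LS}. The projection of a double sum is Hoeffding's \cite{Hoe}. As a statement, our Lemma \ref{lem} is a form of the representations in \cite{LS,MHSL}. What we add is the reduction of the gap to one sample mean, and a proof of the expansion by second moments alone.

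\medskip

\noindent Section \ref{sec2} recalls the GPI and Section \ref{sec3} the sampling scheme. The theorem is stated in Section \ref{sec4}, illustrated in Section \ref{sec5} and proved in Section \ref{sec6}. Section \ref{sec7} concludes. The appendix, Section \ref{sec8}, explains why the printed statement of \cite{HL} needs its tacit regularity conditions and a correction of some coefficients.

\section{A reminder on poverty measures}\label{sec2}

\noindent Fix a poverty line $Z>0$. For nonnegative incomes with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$, let $Q=Q_n$ count those not exceeding $Z$. Given measurable functions $A$, $w$, $d$ and constants $\mu_1,\dots,\mu_4$, put
\[
e(y)=1_{(y\le Z)},\qquad \gamma(y)=d\Big(\frac{Z-y}{Z}\Big)e(y),\qquad B(Q)=\sum_{j=1}^Q w(j).
\]
The GPI, in the form to which the limit theorems of \cite{LS,HL} apply, is
\begin{equation}\label{gpi}
J_n=\frac{A(Q,n,Z)}{nB(Q)}\sum_{j=1}^{Q}w(\mu_1n+\mu_2Q-\mu_3j+\mu_4)\,\gamma(Y_{j,n}).
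\end{equation}
We set $J_n=0$ when the denominator vanishes. The choice $w\equiv1$, $A=Q$, $d(u)=u^\alpha$ gives the decomposable Foster--Greer--Thorbecke indices. The main weighted indices appear in Section \ref{sec5}; see \cite{Zhe} for a survey.

\section{Statistical decomposability}\label{sec3}

\noindent Each trial selects a subgroup and then an income within it. The observations are thus independent copies $(I_j,Y_j)$, $j\ge1$, of a pair $(I,Y)$ with
\[
\PP(I=i)=p_i>0,\qquad \PP(Y\le y\mid I=i)=G_i(y),\qquad 1\le i\le K.
\]
So $Y$ has distribution function $G=\sum_ip_iG_i$, and $n_i^*=\#\{j\le n:I_j=i\}$. We write $Y^i$ for a variable with distribution function $G_i$. With $J(\cdot)$ the exact index defined below, the gap is centered at either
\[
gd=J(G)-\sum_{i=1}^Kp_iJ(G_i)\qquad\text{or}\qquad gd_{0,n}=J(G)-\sum_{i=1}^K\frac{n_i^*}{n}J(G_i).
\]

\section{The results}\label{sec4}

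\noindent We keep the labels of \cite{HL}. There are functions $h$, $c$, $\pi$ such that the following hold for each $G_0\in\{G,G_1,\dots,G_K\}$, where $Q$ refers to a sample of size $n$ from $G_0$.

\begin{itemize}
\item[(HD0)] $0<G_0(Z)<1$.
\item[(HD1)] Uniformly in $1\le j\le Q$,
\[
\frac{A(Q,n,Z)}{h(n,Q)}\,w(\mu_1n+\mu_2Q-\mu_3j+\mu_4)=c\Big(\frac Qn,\frac jn\Big)+o_P(n^{-1/2}).
\]
\item[(HD2)] Uniformly in $1\le j\le Q$,
\[
\frac{w(j)}{h(n,Q)}=\frac1n\,\pi\Big(\frac Qn,\frac jn\Big)+o_P(n^{-3/2}).
\]
\item[(HD3)] The functions $c$ and $\pi$ are continuously differentiable.
\item[(HD6)] $H_\pi(G_0)>0$, where $u_0(y)=(G_0(Z),G_0(y))$ and
\[
H_c(G_0)=\int_{y\le Z}c(u_0(y))\gamma(y)\,dG_0(y),\qquad H_\pi(G_0)=\int_{y\le Z}\pi(u_0(y))\,dG_0(y).
\]
\end{itemize}

\noindent We do not need (HD4), the monotonicity of the partial derivatives, nor (HD5), the strict monotonicity of $G_0$, nor the positivity of $H_c$. We do spell out three conditions that are tacit in \cite{HL}.

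\begin{itemize}
\item[(C1)] The $G_i$ are continuous.
\item[(C2)] $\E\gamma(Y)^2<\infty$.
\item[(C3)] (HD3) holds up to the boundary of $\Delta=\{(s,t):a\le s\le b,\ 0\le t\le s\}$, for some $a,b\in(0,1)$ such that $a<G_0(Z)<b$ for every $G_0$.
\end{itemize}

\noindent The proof in \cite{HL} uses (C1) explicitly. It also relies on \cite{LS}, where $d$ is bounded and the partial derivatives are uniformly continuous, which implies (C2) and (C3). The appendix shows that none of the three can simply be dropped.

\medskip

\noindent The exact index is $J(G_0)=H_c(G_0)/H_\pi(G_0)$. For $v\in\Delta$, put
\[
\phi_0(v,y)=\frac{c(v)\gamma(y)-J(G_0)\pi(v)e(y)}{H_\pi(G_0)},
\]
and let $\nabla=(\partial_1,\partial_2)$ be the gradient in $v$. For $y>Z$, both $\phi_0$ and $\nabla\phi_0$ are taken to be zero for all $v$. The functions $g_0$ and $\nu_0$ of \cite[(4.1)--(4.5)]{HL} are
\[
g_0(y)=\phi_0(u_0(y),y)+\kappa_0\,e(y),\qquad \nu_0(y)=\partial_2\phi_0(u_0(y),y),
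\]
where $\kappa_0=\int\partial_1\phi_0(u_0(y),y)\,dG_0(y)$ is the constant called $K(G_0)$ there. We merge them into one function,
\begin{equation}\label{psi}
\psi_0(x)=g_0(x)+\int 1_{(x\le y)}\,\nu_0(y)\,dG_0(y),\qquad \bar\psi_0=\psi_0-\int\psi_0\,dG_0.
\end{equation}
The subscript $0$ is dropped when $G_0=G$ and becomes $i$ when $G_0=G_i$. By (C3), the functions $g_0$, $\nu_0$ and $\psi_0$ are bounded by a multiple of $1+|\gamma|$. By (C2), they are square integrable under $G$, and hence under every $G_i$.

\medskip

\noindent It remains to define the constants in the variances. Put $\tau_i=p_i\nu-\nu_i$ and
\begin{align*}
\Gamma_i(y,z)&=\Cov\big(1_{(Y^i\le y)},1_{(Y^i\le z)}\big)=G_i(y\wedge z)-G_i(y)G_i(z),\\
\Lambda_i(y)&=\Cov\big((g-g_i)(Y^i),1_{(Y^i\le y)}\big).
\end{align*}
With all indices running over $\{1,\dots,K\}$, let
\begin{align*}
A_1&=\sum_ip_i\Var\big((g-g_i)(Y^i)\big),\\
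A_2&=\sum_ip_i\iint\Gamma_i(y,z)\,\tau_i(y)\tau_i(z)\,dG_i(y)\,dG_i(z),\\
A_3&=\sum_i\sum_{r\ne i}\sum_{r'\ne i}p_ip_rp_{r'}\iint\Gamma_i(y,z)\,\nu(y)\nu(z)\,dG_r(y)\,dG_{r'}(z),\\
B_1&=\sum_ip_i\int\Lambda_i\,\tau_i\,dG_i,\\
B_2&=\sum_i\sum_{r\ne i}p_ip_r\iint\Gamma_i(y,z)\,\tau_i(y)\nu(z)\,dG_i(y)\,dG_r(z),\\
B_3&=\sum_i\sum_{r\ne i}p_ip_r\int\Lambda_i\,\nu\,dG_r.
\end{align*}

\begin{theorem}[Haidara and Lo]\label{thm}
Assume \textup{(HD0)--(HD3)}, \textup{(HD6)} and \textup{(C1)--(C3)}. Then
\[
\sqrt n\,(gd_n-gd_{0,n})\leadsto\mathcal N(0,\vartheta_1^2+\vartheta_3^2),\qquad
\sqrt n\,(gd_n-gd)\leadsto\mathcal N(0,\vartheta_1^2+\vartheta_2^2),
\]
where
\begin{equation}\label{theta1}
\vartheta_1^2=\sum_ip_i\Var\big((\psi-\psi_i)(Y^i)\big)=A_1+A_2+A_3+2(B_1+B_2+B_3),
\end{equation}
\[
\vartheta_2^2=\sum_ip_iF_i^2-\Big(\sum_ip_iF_i\Big)^2,\qquad
\vartheta_3^2=\sum_ip_iM_i^2-\Big(\sum_ip_iM_i\Big)^2,
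\]
and
\[
M_i=\E g(Y^i)+\sum_rp_r\,\E\big[G_i(Y^r)\nu(Y^r)\big],\qquad F_i=M_i-J(G_i).
\]
\end{theorem}

\begin{remark}
The quantile substitutions $y=G_i^{-1}(s)$ turn our integrals into those of \cite{HL}. The constants $A_{31}$ and $A_{32}$ there correspond to the parts $r=r'$ and $r\ne r'$ of $A_3$. In the arXiv text of \cite{HL}, the powers of the $p_i$ in $A_{31}$, $A_{32}$, $B_2$ and $B_3$ are incorrect (see the appendix). The coefficients above are the ones that its authors and their collaborators later give in \cite[Section 3.2]{MHSL}.
\end{remark}

\section{Examples}\label{sec5}

\noindent Write $q=G_0(Z)$ and $\Pi(s)=\int_0^s\pi(s,t)\,dt$, so that $H_\pi(G_0)=\Pi(q)$. Integrating $\partial_2\pi$ shows that the terms of \eqref{psi} involving $\pi$ add up to $-J(G_0)e(x)\Pi'(q)/\Pi(q)$. This gives the formulas below. In both cases $d(u)=u$, conditions (C2) and (C3) are clear, and the theorem applies to all continuous $G_i$ satisfying (HD0).

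\subsection{Sen and Kakwani cases}
Let $k\ge1$; Sen's index is the case $k=1$. Here $A=Q$, $w(t)=|t|^k$ and $(\mu_1,\dots,\mu_4)=(0,1,1,1)$. Take $h=Qn^k$, $c(s,t)=(s-t)^k$ and $\pi(s,t)=t^k/s$. The error is at most $k/n$ in (HD1) and zero in (HD2), and $\Pi(s)=s^k/(k+1)$. The function $\psi_0$ vanishes above $Z$, and for $x\le Z$,
\begin{align*}
\psi_0(x)={}&(k+1)\Big(1-\frac{G_0(x)}q\Big)^k\gamma(x)-\frac kq\,J(G_0)\\
&+\frac{k(k+1)}q\int_0^x\Big(1-\frac{G_0}q\Big)^{k-1}\gamma\,dG_0.
\end{align*}

\subsection{Shorrocks case}
Here $A=Q(Q+1)/(2n)$, $w(t)=t$ and $(\mu_1,\dots,\mu_4)=(2,0,2,1)$. Take $h=Q(Q+1)/2$, $c(s,t)=2(1-t)$ and $\pi(s,t)=2t/s^2$. The errors in (HD1) and (HD2) are at most $1/n$ and $2/Q^2$, and $\Pi\equiv1$. We get
\[
\psi_0(x)=2(1-G_0(x))\gamma(x)-2\int_x^\infty\gamma\,dG_0.
\]

\section{Proofs}\label{sec6}

\noindent Let $V_1,\dots,V_m$ be independent with distribution function $G_0$, and let $J_m$ be their index. Lemma \ref{lem} below states that
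\begin{equation}\label{lin}
mJ_m=\sum_{j=1}^m\big\{J(G_0)+\bar\psi_0(V_j)\big\}+R_m,\qquad R_m=o_P(\sqrt m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm}]
Given the labels, the incomes of subgroup $i$ are an independent sample of size $n_i^*$ from $G_i$. Its remainder in \eqref{lin} therefore exceeds $\varepsilon\sqrt n$ in absolute value with probability at most $\E\,\eta(n_i^*)$, where $\eta(m)=\PP(|R_m|>\varepsilon\sqrt m)$ is computed under $G_i$. This bound tends to zero, because $\eta\le1$, $\eta(m)\to0$ and $n_i^*\to\infty$ almost surely.

Now subtract the $K$ subgroup expansions from that of the whole sample. With $W_j=\bar\psi(Y_j)-\bar\psi_{I_j}(Y_j)$, we get
\begin{align}
n(gd_n-gd_{0,n})&=\sum_{j=1}^nW_j+o_P(\sqrt n),\label{sum1}\\
n(gd_n-gd)&=\sum_{j=1}^n\big\{W_j-J(G_{I_j})+\E J(G_I)\big\}+o_P(\sqrt n).\label{sum2}
\end{align}
In each line the summands are independent, identically distributed, centered and square integrable. The central limit theorem gives both normal limits.

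To find the variances, condition on the label. By \eqref{psi} and Fubini's theorem, $\E\psi(Y^i)=\E g(Y^i)+\int G_i\,\nu\,dG=M_i$. Hence
\[
\E(W_1\mid I_1=i)=M_i-\E\psi(Y),\qquad \Var(W_1\mid I_1=i)=\Var\big((\psi-\psi_i)(Y^i)\big).
\]
The law of total variance gives $\Var W_1=\vartheta_1^2+\vartheta_3^2$, with $\vartheta_1^2$ the first expression in \eqref{theta1}. Subtracting $J(G_{I_1})$ changes $M_i$ into $F_i$ and leaves the conditional variances unchanged. So the summands of \eqref{sum2} have variance $\vartheta_1^2+\vartheta_2^2$.

Finally, $(\psi-\psi_i)(x)=(g-g_i)(x)+\int1_{(x\le y)}\,d\rho_i(y)$, where $\rho_i$ is the finite signed measure
\[
d\rho_i=\nu\,dG-\nu_i\,dG_i=\tau_i\,dG_i+\sum_{r\ne i}p_r\,\nu\,dG_r.
\]
By Fubini's theorem again,
\[
\Var\big((\psi-\psi_i)(Y^i)\big)=\Var\big((g-g_i)(Y^i)\big)+2\int\Lambda_i\,d\rho_i+\iint\Gamma_i\,d\rho_i\,d\rho_i.
\]
Multiply by $p_i$ and sum over $i$. The three terms become $A_1$, $2(B_1+B_3)$ and $A_2+2B_2+A_3$. This is the second equality in \eqref{theta1}.
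\end{proof}

\noindent Only the expansion remains to be established.

\begin{lemma}\label{lem}
Under the hypotheses of Theorem \ref{thm}, formula \eqref{lin} holds for each $G_0\in\{G,G_1,\dots,G_K\}$.
\end{lemma}

\begin{proof}
Abbreviate $J(G_0)$, $H_c(G_0)$, $H_\pi(G_0)$ to $J$, $H_c$, $H_\pi$. Put $q=G_0(Z)$ and
\[
\xi(x,y)=\big(1_{(x\le Z)},1_{(x\le y)}\big)-u_0(y),\qquad \delta_j=\frac1m\sum_{l=1}^m\xi(V_l,V_j).
\]
By (C1) there are almost surely no ties, so
\[
u_0(V_j)+\delta_j=\Big(\frac Qm,\frac{\text{rank of }V_j}{m}\Big).
\]
We work on the event $\Omega_m=\{a\le Q/m\le b\}$, whose probability tends to one. On it, both this point and $u_0(V_j)$ lie in $\Delta$ whenever $V_j\le Z$.

\medskip

\noindent\emph{Step 1: removing the ratio.} Let $D_m=B(Q)/h(m,Q)$. By (HD2), (HD1) and $m^{-1}\sum_j|\gamma(V_j)|=O_P(1)$,
\begin{align*}
D_m&=\frac1m\sum_{j=1}^Q\pi\Big(\frac Qm,\frac jm\Big)+o_P(m^{-1/2}),\\
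D_mJ_m&=\frac1m\sum_{j=1}^Qc\Big(\frac Qm,\frac jm\Big)\gamma(V_{j,m})+o_P(m^{-1/2}).
\end{align*}
The first sum is a Riemann sum of a uniformly continuous function, so $D_m\to_P\int_0^q\pi(q,t)\,dt=H_\pi$. Subtracting $J$ times the first line from the second gives
\begin{equation}\label{ratio}
\frac{D_m}{H_\pi}(J_m-J)=T_m+o_P(m^{-1/2}),\qquad T_m=\frac1m\sum_{j=1}^m\phi_0\big(u_0(V_j)+\delta_j,V_j\big).
\end{equation}

\medskip

\noindent\emph{Step 2: Taylor's formula.} For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, whenever $v$ and $v+\delta$ lie in $\Delta$,
\[
|\phi_0(v+\delta,y)-\phi_0(v,y)-\nabla\phi_0(v,y)\cdot\delta|\le\big(\varepsilon|\delta|+C_\varepsilon|\delta|^2\big)\big(1+|\gamma(y)|\big).
\]
Indeed, $\nabla c$ and $\nabla\pi$ are uniformly continuous on the compact convex set $\Delta$, so the first term suffices for small $|\delta|$. The second covers all other $\delta$, since the left side is at most a constant times $1+|\gamma(y)|$.

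Given $V_j$, the vectors $\xi(V_l,V_j)$, $l\ne j$, are independent and centered. Since $|\xi|^2\le2$, it follows that $\E(|\delta_j|^2\mid V_j)\le2/m$. The total Taylor remainder in $T_m$, restricted to $\Omega_m$, thus has mean absolute value at most
\[
\big(\varepsilon\sqrt{2/m}+2C_\varepsilon/m\big)\big(1+\E|\gamma(V_1)|\big).
\]
As $\varepsilon$ is arbitrary, we obtain, with $f(x,y)=\nabla\phi_0(u_0(y),y)\cdot\xi(x,y)$,
\begin{equation}\label{taylor}
T_m=\frac1m\sum_{j=1}^m\phi_0(u_0(V_j),V_j)+\frac1{m^2}\sum_{l,j=1}^mf(V_l,V_j)+o_P(m^{-1/2}).
\end{equation}

\medskip

\noindent\emph{Step 3: the double sum.} We have $|f(x,y)|\le C(1+|\gamma(y)|)$ for a constant $C$, and $\int f(x,y)\,dG_0(x)=0$. Put
\[
f_1(x)=\int f(x,y)\,dG_0(y)=\kappa_0(e(x)-q)+\int\big(1_{(x\le y)}-G_0(y)\big)\nu_0(y)\,dG_0(y).
\]
Then $f_2(x,y)=f(x,y)-f_1(x)$ integrates to zero in each variable separately. Two off-diagonal terms $f_2(V_l,V_j)$ and $f_2(V_{l'},V_{j'})$ are therefore orthogonal unless $\{l,j\}=\{l',j'\}$: otherwise some index occurs only once, and we integrate over that variable first. By (C2),
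\[
\E\Big(\sum_{l\ne j}f_2(V_l,V_j)\Big)^2\le2m^2\,\E f_2(V_1,V_2)^2=O(m^2),\qquad \E\sum_j|f_2(V_j,V_j)|=O(m).
\]
So replacing $f(V_l,V_j)$ by $f_1(V_l)$ in \eqref{taylor} costs $O_P(1/m)$.

The function $\phi_0(u_0(x),x)+f_1(x)$ differs from $\psi_0(x)$ by a constant, and its mean is $(H_c-JH_\pi)/H_\pi=0$. It is therefore $\bar\psi_0(x)$, and
\[
T_m=\frac1m\sum_{j=1}^m\bar\psi_0(V_j)+o_P(m^{-1/2}).
\]
In particular $T_m=O_P(m^{-1/2})$. Since $D_m/H_\pi\to_P1$, formula \eqref{ratio} gives $J_m-J=T_m+o_P(m^{-1/2})$, which is \eqref{lin}.
\end{proof}

\section{Conclusion}\label{sec7}

\noindent Both limit laws of \cite{HL} are cases of the central limit theorem for independent, identically distributed real variables. The constant $\vartheta_1^2$ is the within-group variance of the summand, and $\vartheta_2^2$ and $\vartheta_3^2$ are its between-group variances for the two centerings. The six constants $A_1,\dots,B_3$ come from expanding one square, and the first expression in \eqref{theta1} can replace them in applications.

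\section{Appendix}\label{sec8}

\noindent The following examples concern only the wording of the theorem and are not used in its proof.

\begin{itemize}
\item[(i)] \emph{The coefficients.} In our indexing, the arXiv text of \cite{HL} has $p_i^2(p_rp_{r'})^{1/2}$ in $A_3$ and $p_i^{3/2}p_r^{1/2}$ in $B_2$ and $B_3$. The cause is a factor $\sqrt{n_i/n_h}$, in the notation of that paper, which is lost in the limit of the term $C(n,3)$. The two versions agree when all the $p_i$ are equal.

To separate them, take Sen's index with $K=2$ and $G_1=G_2$. The summands of \eqref{sum1} and \eqref{sum2} vanish, so both limits are degenerate. Put $\sigma^2=\Var\big(\int1_{(Y\le y)}\nu(y)\,dG(y)\big)$, which is positive because $\nu<0$ on $[0,Z]$. Our constants are $A_1=B_1=B_3=0$ and $A_2=A_3=-B_2=p_1p_2\sigma^2$, so $\vartheta_1^2=0$ as required. The printed coefficients give $2p_1p_2(1-2\sqrt{p_1p_2})\sigma^2$, which is positive unless $p_1=p_2$.

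\smallskip

\item[(ii)] \emph{Condition} (C1). Take Sen's weights with $d\equiv1$. Then $J_n=Q/n$ and $gd_n\equiv0$. Suppose $G_0$ is strictly increasing on $[0,\infty)$, $G_0(Z)=1/2$, and its only atom lies in $(0,Z)$ and has mass $\lambda$. Then $J(G_0)=(1-4\lambda^2)/(2+8\lambda^2)$. Two equally likely subgroups with $\lambda=1/4$ and $\lambda=0$ give $gd=15/34-2/5\ne0$, so the conclusion fails.

\smallskip

\item[(iii)] \emph{Condition} (C2). For Shorrocks' weights, $g-g_i$ equals $2(G_i-G)\gamma$ plus a bounded function. So $A_1$ can be infinite when $\gamma$ is merely integrable.

\smallskip

\item[(iv)] \emph{Condition} (C3). Let $w(t)=1$ for $t\ge0$ and $w(t)=|t|^{-3/4}$ for $t<0$. Take $(\mu_1,\dots,\mu_4)=(0,0,1,0)$, $A=Qn^{3/4}$, $d\equiv1$ and $h=n$. Then (HD1) and (HD2) hold without error for $\pi\equiv1$ and $c(s,t)=st^{-3/4}$. These functions are smooth on $(0,1)^2$ and satisfy (HD4) and (HD6). With $\zeta$ the Riemann zeta function,
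\[
J_n=n^{-1/4}\sum_{j=1}^Qj^{-3/4}=4(Q/n)^{1/4}+\big(\zeta(3/4)+o_P(1)\big)n^{-1/4}.
\]
If $K\ge2$ and all the $G_i$ are equal, then $gd=0$, while
\[
n^{1/4}gd_n\to_P\zeta(3/4)\Big(1-\sum_ip_i^{3/4}\Big)\ne0.
\]
Hence $\sqrt n\,(gd_n-gd)$ diverges.
\end{itemize}

\end{document}
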